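# Transfer Regret Below $\sqrt n$ in Bandits with a Shared Affine Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

When linear bandit tasks concentrate around an affine subspace, existing guarantees use the subspace to reduce the dimension factor in front of $\sqrt n$, where $n$ is the horizon. We ask whether it can also reduce the exponent. It can, provided that the tasks have a bounded density along the subspace and the arm sets are spanning and chosen obliviously. With $K$ arms per round and a subspace of dimension at least two, the minimax transfer regret falls to $\min\{(Kn)^{2/5},\sqrt n\}$. On an affine line it falls to $n^{2/5}$ for any number of arms, and to $n^{1/3}$ for i.i.d. arm sets. We also determine the cost of residual variance and of learning the subspace from finitely many tasks. In fixed dimension, the upper and lower bounds agree up to logarithmic factors.

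## 1 Introduction

A recommender system faces a new bandit problem with each user, and the problems of different users are related. Bilaj, Dhouib and Maghsudi (2024) model this by drawing task parameters in $\mathbb R^d$ from a distribution $\rho$ with small variance $\mathrm{Var}_\rho$ outside a $p$-dimensional affine subspace. Their criterion is the *transfer regret*, the regret on a new task averaged over $\rho$. For a known subspace, parameters of norm at most $V$ and $q=d-p$, they state the bound

$$
O\Big(\sqrt n\,\big(p\log(1+nV^2/p)+q\log(1+n\sqrt{\mathrm{Var}_\rho}/q)\big)\Big).
$$

This bound is never smaller than $\sqrt n$. However, a round is difficult only when two arms are nearly tied, and a random task should rarely fall near a tie. We therefore ask: *what is the true growth rate of the transfer regret, and does learning the subspace change it?*

We answer this under two additional conditions. The tasks have a bounded density along the subspace, and the arm sets are spanning and do not react to the rewards. With at most $K$ arms per round, $\mathrm{Var}_\rho\le v$ and $t$ training tasks, the minimax transfer regret is

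$$
\tilde\Theta\left(\min\left\{\sqrt n,\ \ \Phi+n\sqrt v+\sqrt{\frac n{t+1}}\right\}\right),\tag{1}
$$

where $\Phi$ is given by the following table.

| Subspace | Arm sets | $\Phi$ |
|---|---|---|
| $p\ge2$ | any oblivious sequence | $(Kn)^{2/5}$ |
| $p=1$ | any oblivious sequence | $n^{2/5}$ |
| $p=1$ | i.i.d. | $n^{1/3}$ |

Without training tasks the rate is $\sqrt n$, so meta-learning changes the exponent of the horizon. The offset of the subspace also matters: on a line through the origin, the regret is $O(\log^2 n)$.

Section 2 reviews earlier work and Section 3 states the model. Section 4 treats subspace learning. Sections 5 and 6 analyze two policies, and Section 7 combines them. Section 8 gives the lower bounds. All proofs are in the appendix.

## 2 Related Work

Cella et al. (2020) study the transfer regret of tasks around a common mean, and Bilaj et al. (2024) extend this to affine subspaces. Shared linear subspaces are treated by Hu et al. (2021), Yang et al. (2022) and Duong et al. (2024, 2026). The benchmark in that line of work is $p\sqrt n$ per task. For a single task with a fixed arm set, the minimax rate is $d\sqrt n$ (Zhang et al., 2025; Wang, 2026). On the sphere, this rate persists under a Gaussian prior (Rusmevichientong and Tsitsiklis, 2010). Zhu et al. (2026) refine the dependence on the prior.

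Faster Bayesian rates are known for restricted arms. Lai (1987) obtains $\log^2 n$ for finitely many independent arms. Raghavan et al. (2018) obtain $\tilde O(n^{1/3})$ when contexts receive Gaussian perturbations. Our arms are unperturbed, may change arbitrarily between rounds, and may be arbitrarily close to each other.

The closest work on lines is by Mersereau et al. (2009). Their mean rewards are known affine functions of one random scalar. They prove $O(\log n)$ Bayes regret for a fixed arm set, under conditions that keep the slopes away from zero when the noise variance is constant. We show that without this restriction the regret can be polynomial, and that the supremum of the possible exponents is $1/3$.

We use several known ideas. Screening with a forced-sample estimator comes from Goldenshluger and Zeevi (2013). Uninformative actions drive the pricing lower bound of Broder and Rusmevichientong (2012). Lattimore and Szepesvári (2017) show that optimism neglects informative suboptimal arms. The tolerance of elimination methods to misspecification appears in Lattimore et al. (2020).

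## 3 Problem Formulation

An agent interacts with $t$ training tasks and then with a test task, each for $n$ rounds. Task parameters are drawn independently from $\rho$, which has mean $\mu$, covariance $\Sigma$ and support in the ball of radius $V\ge1$.

We identify an arm with its context vector. In round $k$ of a task $\theta^*$, the agent chooses $a_k$ from a compact subset $\mathcal A_k$ of the unit ball. It observes $r_k=a_k^\top\theta^*+\epsilon_k$, with independent standard Gaussian noise. The *gap* of an arm $a$ is $\Delta_k(a)=\max_{a'\in\mathcal A_k}(a'-a)^\top\theta^*$. The transfer regret is

$$
\mathcal R(n)=\mathbb E\sum_{k=1}^n\Delta_k(a_k),
$$

evaluated on the test task. Regret on the training tasks is not counted.

**Assumption 1.** There is an orthogonal projection $P=UU^\top$ of rank $p$, with $U^\top U=I$ and $P^\perp=I-P$, such that

$$
\mathrm{Var}_\rho:=\mathbb E\|P^\perp(\theta^*-\mu)\|^2\le v .
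$$

Given $P^\perp\theta^*$, the vector $U^\top\theta^*$ has a density bounded by $D$.

**Assumption 2.** The arm sets have at most $K\le\infty$ elements. They are jointly independent of the task parameters, the noise and the agent's randomization. For some $\kappa>0$, each satisfies $\max_{a\in\mathcal A_k}|a^\top u|\ge\kappa$ for all unit vectors $u$.

In the *i.i.d. case*, the arm sets of the test task are also independent and identically distributed. This includes a fixed arm set.

Let $\mathcal R^*(n)$ be the infimum over agents of the supremum of $\mathcal R(n)$ under these assumptions. The agent knows $n,t,p,K,v,V,D,\kappa$. We write $t=\infty$ when it is told $P$ and $\mu$.

Constants $c,C$ and asymptotic notation may depend on $d,V,D,\kappa$, and $n$ exceeds such a constant. A tilde hides powers of $\log n$. All selections of maximizers are taken to be measurable.

## 4 Subspace Learning

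Our policies accept any affine subspace $w+\mathrm{range}(U)$ with $U^\top U=I$ and $U^\top w=0$. Relative to this input, write

$$
z=U^\top\theta^*,\qquad W=\|\theta^*-w-Uz\|,\qquad Y=\mathbb E_{\theta^*\sim\rho}W^2 .
$$

For the true subspace, $w=P^\perp\mu$ and $Y=\mathrm{Var}_\rho$.

In a training task, the agent always plays an arm maximizing $a^\top(I+\sum_{s<k}a_sa_s^\top)^{-1}a$. These choices ignore the rewards. By Lemma 2(b) below with $U=I$, the least squares error is Gaussian with a known covariance of at most $\sigma^2I$, where

$$
\sigma^2=\frac{4d\log(1+n)}{\kappa^2n}.
$$

The agent adds independent Gaussian noise to make this covariance exactly $\sigma^2I$. The resulting $t$ estimates are i.i.d. and independent of all arm sets.

Let $\bar\theta$ and $\hat\Sigma$ be their mean and unbiased sample covariance. Let $\hat U$ contain the top $p$ eigenvectors of $\hat\Sigma$, and set $\hat P=\hat U\hat U^\top$ and $\hat w=\hat P^\perp\bar\theta$.

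**Lemma 1.** *Suppose $v\le1/n$ and $t\ge C\log n$. There is an event $F$ of the training data, with probability at least $1-1/n$, on which $\hat U^\top\theta^*$ has a density bounded by $2^pD$. For the input $(\hat U,\hat w)$,*

$$
\mathbb E[\mathbf 1_F\,Y]\le C(v+\sigma^2/t).
$$

No separate eigengap assumption is needed, because the density bound keeps the variance along the subspace away from zero.

## 5 Screened LinUCB within an Affine Subspace

### 5.1 Basics of LinUCB

We use three results of Abbasi-Yadkori et al. (2011). Let $x_k\in\mathbb R^p$ be predictable with $\|x_k\|\le1$, and let $B_k=I+\sum_{s<k}x_sx_s^\top$. Their Lemma 11 gives

$$
\sum_{k\le n}\|x_k\|^2_{B_k^{-1}}\le2p\log(1+n).\tag{2}
$$

Their Theorem 1 gives, with probability at least $1-1/n$ and for all $k\le n+1$,

$$
\Big\|\sum_{s<k}x_s\epsilon_s\Big\|^2_{B_k^{-1}}\le2\log n+p\log(1+n).\tag{3}
$$

Finally, consider LinUCB in $\mathbb R^d$ with regularization $1$ and confidence level $1-1/n$. By their Theorem 2 and (2), the sum of its squared gaps is at most $C\log^2n$ with probability at least $1-1/n$. On this event, its regret over any $m\le n$ rounds is at most $C\sqrt m\log n$.

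### 5.2 LinUCB with Screening

For an arm $a$, put $x_a=U^\top a$ and $b_a=a^\top w$, and abbreviate $x_k=x_{a_k}$. Define

$$
\hat z_k=B_k^{-1}\sum_{s<k}x_s(r_s-b_{a_s}),\qquad
h_k(y)=\max_{a\in\mathcal A_k}\,(b_a+x_a^\top y).
$$

The vector $w+U\hat z_k$ is the projected estimator of Bilaj et al. with $\lambda_1=\infty$ and $\lambda_2=1$. Let $g_k(y)$ be an arm attaining $h_k(y)$. For finite arm sets, ties are broken in a fixed order. Set

$$
\beta=1+V+\sqrt{2\log n+p\log(1+n)},\qquad
\lambda=\frac{\kappa^2N}{2p\log(1+n)} .
$$

The first $N$ rounds form a *warm start*, in which the agent maximizes $\|x_a\|_{B_k^{-1}}$. It then fixes the closed Euclidean ball $I=\mathbb B(\hat z_{N+1},\beta/\sqrt\lambda)$.

Each later round receives a score $s_k(I)\in[0,1]$. For $p\ge2$ and finite $K$, the score is

$$
s_k(I)=\mathbf 1\{g_k\text{ is not constant on }I\}.
$$

For $p=1$, it measures the relative change of the optimal slope. With $\phi(x)=\operatorname{sign}(x)\log(1+n|x|)$ and one-sided derivatives $h'_{k,\pm}$, we set

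$$
s_k([y,y'])=\min\big\{1,\ \phi(h'_{k,+}(y'))-\phi(h'_{k,-}(y))\big\}.
$$

A round with score $1$ is *contested*. It is passed to a copy of LinUCB in $\mathbb R^d$ that sees only contested rounds. In every other round the agent plays $g_k(y_k)$, where $y_k$ is the Euclidean projection of $\hat z_k$ onto $I$.

### 5.3 Analysis

We first control the estimator, allowing the task to lie off the subspace.

**Lemma 2.**

*(a) For any policy and task, with probability at least $1-1/n$, all $k\le n+1$ satisfy*

$$
\|\hat z_k-z\|_{B_k}\le\beta-1+W\sqrt{k-1}.
$$

*(b) After the warm start, $\lambda_{\min}(B_{N+1})\ge\lambda$.*

Averaging over tasks enters through the next lemma.

**Lemma 3.** *If $z$ has a density bounded by $D$, then $\mathbb E\,s_k(\mathbb B(z,\gamma))$ is at most $CK\gamma$ for $p\ge2$, and at most $C\gamma\log n$ for $p=1$.*

**Theorem 1.** *Suppose Assumption 2 holds and $z$ has a density bounded by $D$. Let $\Phi=(Kn)^{2/5}$ if $p\ge2$ and $K<\infty$, and let $\Phi=n^{2/5}$ if $p=1$. With $N=\min\{n,\lceil\Phi\rceil\}$, screened LinUCB satisfies*

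$$
\mathcal R(n)=\tilde O\big(\Phi+n\sqrt Y\big).
$$

**Remark 1.** The policy needs neither $W$ nor $Y$. The case $p=d$ is allowed and has $Y=0$. Under Assumption 2, an ordinary $K$-armed linear contextual bandit with a bounded, compactly supported prior density therefore has Bayes regret $\tilde O((Kn)^{2/5})$.

## 6 Interval Elimination on an Affine Line

### 6.1 Basics of the One-Dimensional Model

Let $p=1$. The function $h_k$ is convex and 1-Lipschitz. The smallest and largest slopes of the arms optimal at $y$ are $h'_{k,-}(y)$ and $h'_{k,+}(y)$. Let $\nu_k$ be the measure defined by

$$
\nu_k([y,y'])=h'_{k,+}(y')-h'_{k,-}(y).
$$

If $a$ is optimal at $y$ and $a'$ is optimal at $y'$, then

$$
h_k(y')-(b_a+x_ay')\le(x_{a'}-x_a)(y'-y).\tag{4}
$$

When both points lie in an interval $I$, the right side is at most $|I|\,\nu_k(I)$.

### 6.2 Playing the Most Informative Plausible Arm

Start with $I_0=[-V,V]$ and set

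$$
I_k=I_{k-1}\cap\big[\hat z_k-\beta/\sqrt{B_k},\ \hat z_k+\beta/\sqrt{B_k}\big].
$$

If this intersection is empty, keep $I_k=I_{k-1}$. After a warm start of $N$ rounds, the agent considers all arms that are optimal at some point of $I_k$. Among them, it plays one with the largest $|x_a|$.

### 6.3 Analysis

**Theorem 2.** *Let $p=1$. Suppose Assumption 2 holds with i.i.d. arm sets, and $z$ has a density bounded by $D$. With $N=\lceil n^{1/3}\rceil$, interval elimination satisfies*

$$
\mathcal R(n)=\tilde O\big(n^{1/3}+n\sqrt Y\big).
$$

**Remark 2.** A warm start of length $N$ leaves regret $\tilde O(\sqrt n\,N^{-1/4})$ in Theorem 1 and $\tilde O(\sqrt n\,N^{-1/2})$ in Theorem 2. Balancing these terms against $N$ gives the exponents $2/5$ and $1/3$.

## 7 Algorithms

The complete agent proceeds as follows, with $\Phi$ as in (1).

1. If $\Phi>\sqrt n$, $v>1/n$ or $t<C\log n$, run LinUCB on the test task and stop.
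2. Compute $(\hat U,\hat w)$ as in Section 4. If $t=\infty$, use the true subspace.
3. If $p=1$ and the arm sets are i.i.d., run interval elimination. Otherwise run screened LinUCB.

## 8 Lower Bounds

**Theorem 3.** *Let $1\le p<d$, $V\ge3\sqrt d$, $D\ge1$ and $\kappa\le1/(6\sqrt d)$. For all $d+2\le K\le\infty$, $v\ge0$ and $0\le t\le\infty$, the minimax transfer regret $\mathcal R^*(n)$ is given by (1) in each of the three cases. The agent of Section 7 attains it, and the lower bounds lose no logarithmic factor.*

For bounded $K$, the rate $n^{2/5}$ is thus attainable exactly when $t\gtrsim n^{1/5}$ and $v\lesssim n^{-6/5}$, up to logarithmic factors.

The hard instance on a line offers an arm with mean zero and an arm with mean $\varepsilon(z-c_k)$, where the price $c_k$ slowly falls. Only the second arm reveals $z$, and it becomes profitable only when the price passes $z$. Free information therefore arrives just after it is needed. With prices in random order it arrives early, which explains the smaller i.i.d. exponent.

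The next result shows the roles of the offset, the warm start and the assumptions.

**Proposition 1.** *Let $p=1<d$ and $\mathrm{Var}_\rho=0$, with $\rho$ known and $V,D,\kappa$ as in Theorem 3.*

*(a) If the line contains the origin, regret $O(\log^2n)$ is attainable.*

*(b) For every integer $m\ge2$, there are a task distribution and a fixed arm set, both independent of $n$, on which every policy has regret $\Omega_m(n^{(m-1)/(3m-2)})$.*

*(c) Suppose that on every task a policy plays arms of gap at least $1$ at most $L\ge1$ times in expectation. Then its worst-case transfer regret is $\Omega(\sqrt n/L)$.*

*(d) The minimax regret is $\Omega(\sqrt n)$ if the spanning condition is dropped, if the density bound is dropped, or if the arm sets may depend on past actions and rewards.*

LinUCB, run in $\mathbb R^d$ or within the subspace, has $L=O(\log^2n)$ by Section 5.1. By part (c), a sharper analysis of LinUCB alone cannot improve on the exponent $1/2$.

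## 9 Discussion and Outlook

Learning a shared affine subspace can improve the exponent of the transfer regret. Formula (1) gives the number of tasks and the degree of concentration that this requires. The concentration must be strong, since in the worst case the improvement disappears at $\mathrm{Var}_\rho=1/n$.

Three questions remain. For $p\ge2$, bounded $K$ and i.i.d. arm sets, our arguments only place the exponent in $[1/3,2/5]$. We have not optimized the dependence on $d$ and $p$. Finally, our training tasks are purely exploratory, so the optimal cumulative regret over all tasks is still to be determined.

## References

- Abbasi-Yadkori, Y., Pál, D., Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Bilaj, S., Dhouib, S., Maghsudi, S. (2024). Meta learning in bandits within shared affine subspaces. *AISTATS*.
- Broder, J., Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. *Operations Research*.
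- Cella, L., Lazaric, A., Pontil, M. (2020). Meta-learning with stochastic linear bandits. *ICML*.
- Duong, T., Wang, Z., Zhang, C. (2024). Beyond task diversity: provable representation transfer for sequential multi-task linear bandits. *NeurIPS*.
- Duong, T., Wang, Z., Zhang, C. (2026). Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637.
- Goldenshluger, A., Zeevi, A. (2013). A linear response bandit problem. *Stochastic Systems*.
- Hu, J., Chen, X., Jin, C., Li, L., Wang, L. (2021). Near-optimal representation learning for linear bandits and linear RL. *ICML*.
- Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*.
- Lattimore, T., Szepesvári, C. (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.
- Lattimore, T., Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
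- Lattimore, T., Szepesvári, C., Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
- Mersereau, A., Rusmevichientong, P., Tsitsiklis, J. (2009). A structured multiarmed bandit problem and the greedy policy. *IEEE Transactions on Automatic Control*.
- Raghavan, M., Slivkins, A., Vaughan, J. W., Wu, Z. S. (2018). The externalities of exploration and how data diversity helps exploitation. *COLT*.
- Rusmevichientong, P., Tsitsiklis, J. (2010). Linearly parameterized bandits. *Mathematics of Operations Research*.
- Wang, K. (2026). Arm elimination is optimal for linear bandits. arXiv:2612.23457.
- Yang, J., Lei, Q., Lee, J. D., Du, S. S. (2022). Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664.
- Zhang, R., Hadiji, H., Combes, R. (2025). Linear bandits on ellipsoids: minimax optimal algorithms. *COLT*.
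- Zhu, Y., Duchi, J., Van Roy, B. (2026). Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022.

## A Notations

| Notation | Meaning |
|---|---|
| $z$ | Coordinates of the task along the input subspace |
| $W$, $Y$ | Distance of the task from that subspace, and its mean square |
| $x_a$, $b_a$ | Slope and intercept of arm $a$ on the subspace |
| $h_k$, $g_k$ | Best mean reward and best arm, as functions on the subspace |
| $N$, $\lambda$ | Length of the warm start and its eigenvalue guarantee |
| $\beta$, $s_k$ | Confidence radius and score of round $k$ |

## B Proof of Theorem 1

**Proof of Lemma 2.** Let $X$ have rows $x_1^\top,\dots,x_{k-1}^\top$, and let $u_s=a_s^\top(\theta^*-w-Uz)$, so that $|u_s|\le W$. Then

$$
B_k(\hat z_k-z)=X^\top\epsilon+X^\top u-z .
$$

We bound each term in the $B_k^{-1}$ norm. The first is controlled by (3). The second is at most $\|u\|\le W\sqrt{k-1}$, because $XB_k^{-1}X^\top\preceq I$. The third is at most $V$. This proves (a).

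For (b), let $e$ be a unit eigenvector for the smallest eigenvalue of $B_k$, and apply Assumption 2 to $Ue$. For $k\le N$, this gives

$$
\|x_k\|_{B_k^{-1}}^2\ge\frac{\kappa^2}{\lambda_{\min}(B_k)}\ge\frac{\kappa^2}{\lambda_{\min}(B_{N+1})}.
$$

Sum over $k\le N$ and use (2). ∎

**Proof of Lemma 3.** Condition on $\mathcal A_k$, which is independent of $z$.

For $p\ge2$, the sets $Q_a=\{y:g_k(y)=a\}$ partition $\mathbb R^p$ into at most $K$ convex cells. The ball $\mathbb B(z,\gamma)$ lies in the convex hull of the $2p$ points $z+u$ with $u=\pm\gamma\sqrt p\,e_i$. So if the score is $1$, then $z\in Q_a$ and $z+u\notin Q_a$ for some $a$ and some such $u$.

By convexity, the set $\{y\in Q_a:y+u\notin Q_a\}$ meets each line parallel to $u$ in length at most $\|u\|$. Its probability is therefore at most $D(2V)^{p-1}\gamma\sqrt p$. Sum over the at most $2pK$ pairs $(a,u)$.

For $p=1$, the Stieltjes measure $\tilde\nu$ of $\phi\circ h'_{k,+}$ has total mass at most $2\log(1+n)$. By Fubini's theorem,

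$$
\mathbb E\,s_k(\mathbb B(z,\gamma))\le\mathbb E\,\tilde\nu([z-\gamma,z+\gamma])\le4D\gamma\log(1+n).\qquad∎
$$

**Proof of Theorem 1.** The claim is trivial if $N=n$. Otherwise, work on the event where Lemma 2(a) and the LinUCB guarantee both hold. Its complement contributes at most $4V$ to $\mathcal R(n)$.

Put $m=\sum_{k>N}s_k(I)\le n$. The warm start costs at most $2VN$. There are at most $m$ contested rounds, and they cost at most $C\sqrt m\log n$.

*Uncontested rounds.* Let $y^*$ be the projection of $z$ onto $I$. By Lemma 2,

$$
\|\hat z_{N+1}-z\|\le\frac{\beta-1+W\sqrt N}{\sqrt\lambda}.\tag{5}
$$

It follows that

$$
\|\theta^*-w-Uy^*\|\le W\big(1+\sqrt{N/\lambda}\big)=\tilde O(W).
$$

Replacing $\theta^*$ by $w+Uy^*$ changes every gap by at most twice this amount. It therefore suffices to bound the gaps at $y^*$ and add $\tilde O(nW)$.

For $p\ge2$ these gaps vanish, since $g_k(y_k)=g_k(y^*)$.

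For $p=1$, let $x^*$ be the slope of $g_k(y^*)$. Then $|\phi(x^*)-\phi(x_k)|\le s_k(I)<1$. The derivative of $\phi^{-1}$ at $u$ is $e^{|u|}/n$, which equals $|x_k|+1/n$ at $u=\phi(x_k)$. Hence

$$
|x^*-x_k|\le e\,s_k(I)\,(|x_k|+1/n).
$$

Projection is nonexpansive, so $|y_k-y^*|\le(\beta+W\sqrt n)/\sqrt{B_k}$. By (4), Cauchy–Schwarz and (2), the gaps at $y^*$ sum to at most

$$
e(\beta+W\sqrt n)\Big(\sum_k\frac{(|x_k|+1/n)^2}{B_k}\Big)^{1/2}\sqrt m=\tilde O(\sqrt m+nW).
$$

In both cases, the total regret is at most $2VN+\tilde O(\sqrt m+nW)$.

*Averaging over tasks.* If $W>n^{-1/2}$, then $\sqrt m\le\sqrt n\le nW$. Otherwise (5) gives $z\in I$. Scores are monotone under inclusion, so in this case

$$
m\le m^*:=\sum_{k\le n}s_k\big(\mathbb B(z,2\beta/\sqrt\lambda)\big).
$$

Lemma 3 gives $\mathbb E\,m^*=\tilde O(\Phi^{5/2}N^{-1/2})=\tilde O(\Phi^2)$. The theorem follows from $\mathbb E\sqrt{m^*}\le\sqrt{\mathbb E\,m^*}$ and $\mathbb EW\le\sqrt Y$. ∎

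## C Proof of Theorem 2

Let $\bar h=\mathbb E\,h_k$ and $\bar\nu=\mathbb E\,\nu_k$. Dominated convergence gives $\bar h'_\pm=\mathbb E\,h'_{k,\pm}$. For a closed interval $I$, define

$$
M(I)=\sup_{y\in I}\max\{|\bar h'_-(y)|,|\bar h'_+(y)|\}\le1 .
$$

Then $\bar\nu(I)\le2M(I)$.

*Growth of information.* For $s>N$ and $y\in I_s$, the policy ensures $|x_s|\ge|h'_{s,\pm}(y)|$. Let $\mathbb E_s$ denote expectation given $\theta^*$ and the rounds before $s$. Jensen's inequality gives $\mathbb E_s x_s^2\ge M(I_s)^2$.

Since $e^{-u}\le1-u/2$ on $[0,1]$, the process

$$
\exp\sum_{N<s<k}\big(\tfrac12\mathbb E_sx_s^2-x_s^2\big)
$$

is a supermartingale. By Ville's inequality, it stays below $n$ with probability at least $1-1/n$.

Let $F_k$ be the event that this bound and Lemma 2(a) hold at all indices up to $k$. It has probability at least $1-2/n$ and is determined before $\mathcal A_k$ is drawn. Rounds in which $F_k$ fails contribute at most $4V$ in total.

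The intervals are nested, each warm-start round adds at least $\kappa^2$ to $B_k$, and $\kappa^2N\ge2\log n$. Hence, on $F_k$,

$$
B_k\ge\tfrac12\big(\kappa^2N+(k-N)M(I_k)^2\big)\quad\text{for }k>N.\tag{6}
$$

For $k\le N$ we have $B_k\ge\kappa^2k$. Thus $B_k\ge\frac12\kappa^2kM(I_k)^2$ on $F_k$ for every $k$.

*Regret of one round.* Let $k>N$ and $k'=\min\{k,1+\lfloor W^{-2}\rfloor\}$, with $k'=k$ if $W=0$. On $F_k$, Lemma 2(a) gives $z\in I_{k'}$ and $|I_{k'}|\le2\beta/\sqrt{B_{k'}}$. The played arm is optimal at a point of $I_k\subseteq I_{k'}$. Averaging (4) over $\mathcal A_k$ yields

$$
\mathbb E_k\Delta_k(a_k)\le2W+|I_{k'}|\,\bar\nu(I_{k'}).\tag{7}
$$

*Tasks with $W>n^{-1/2}$.* The last term of (7) is at most

$$
\frac{4\beta M(I_{k'})}{\sqrt{B_{k'}}}\le\frac{C\beta}{\sqrt{k'}}\le C\beta\big(k^{-1/2}+W\big).
$$

Its sum over $k$ is $\tilde O(\sqrt n+nW)=\tilde O(nW)$.

*Tasks with $W\le n^{-1/2}$.* Here $k'=k$. For $u$ strictly between the infimum and supremum of $\bar h'_+$, put

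$$
y(u)=\inf\{y:\bar h'_+(y)\ge u\}.
$$

This map sends Lebesgue measure to $\bar\nu$, and $\bar h'_-(y(u))\le u\le\bar h'_+(y(u))$. If $y(u)\in I_k$, then $|u|\le M(I_k)$, and (6) gives

$$
|y(u)-z|\le|I_k|\le\ell_k(u):=\frac{2\sqrt2\,\beta}{\sqrt{\kappa^2N+(k-N)u^2}}.
$$

Consequently,

$$
|I_k|\,\bar\nu(I_k)\le\int\ell_k(u)\,\mathbf 1\{|y(u)-z|\le\ell_k(u)\}\,du .
$$

The right side is random only through $z$. Its expectation is at most

$$
2D\int_{\mathbb R}\ell_k(u)^2\,du=\frac{16\pi D\beta^2}{\kappa\sqrt{N(k-N)}}.
$$

Summing over $k$ and combining the two cases gives

$$
\mathcal R(n)\le2VN+4V+C\beta^2\sqrt{n/N}+\tilde O(n\,\mathbb EW).
$$

The choice $N=\lceil n^{1/3}\rceil$ completes the proof. ∎

## D Proof of Theorem 3

### D.1 Upper Bound

**Proof of Lemma 1.** Every one-dimensional orthogonal projection of $U^\top\theta^*$ has a density bounded by $D(2V)^{p-1}$. Hence $U^\top\Sigma U\succeq2cI$ for some $c>0$.

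Put $S=\hat\Sigma-\sigma^2I$, so that $\mathbb ES=\Sigma$, and let

$$
F=\{\|S-\Sigma\|\le c/4,\ \|\bar\theta\|\le2V\}.
$$

Bernstein's inequality, applied to the entries of the first two sample moments, gives $\Pr(F^c)\le Ce^{-t/C}\le1/n$.

On $F$, the top $p$ eigenvalues of $S$ are at least $c$. The columns of $\hat U$ are the corresponding eigenvectors, so

$$
\|P^\perp\hat U\|\le\|P^\perp S\|/c .\tag{8}
$$

Moreover, $\|P^\perp\Sigma\|_F\le2V\sqrt v\le c/4$ for large $n$. Thus $\|P^\perp\hat U\|\le1/2$ on $F$, and all singular values of $\hat U^\top U$ are at least $1/2$. Given $P^\perp\theta^*$, the vector $\hat U^\top\theta^*$ is an affine image of $U^\top\theta^*$ with matrix $\hat U^\top U$. This proves the density bound.

The matrix $P^\perp\hat\Sigma$ is a U-statistic with kernel $\frac12P^\perp\delta\delta^\top$, where $\delta$ is the difference of two estimates. Since $\sigma\le1$, the kernel has mean squared Frobenius norm at most $C(v+\sigma^2)$. The variance of the U-statistic is at most $2/t$ times this quantity. Therefore

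$$
\mathbb E\|P^\perp S\|_F^2\le C(v+\sigma^2/t).
$$

Projections of equal rank satisfy $\|\hat P^\perp P\|=\|P^\perp\hat U\|$. On $F$, it follows that

$$
W=\|\hat P^\perp(\theta^*-\bar\theta)\|\le3V\|P^\perp\hat U\|+\|P^\perp(\theta^*-\mu)\|+\|P^\perp(\bar\theta-\mu)\|.
$$

The last two terms have mean squares at most $v$ and $(v+d\sigma^2)/t$. Together with (8), this proves the lemma. ∎

If step 1 of Section 7 applies, the minimum in (1) is at least $c\sqrt{n/\log n}$, and LinUCB attains it up to logarithmic factors.

Otherwise, each of the three summands in (1) is at most $\sqrt n$. For $t=\infty$, apply Theorem 1 or 2 directly. For finite $t$, apply it conditionally on the training estimates, on the event $F$. Lemma 1 and Jensen's inequality give

$$
\mathcal R(n)\le2V+\tilde O\big(\Phi+n\sqrt v+n\sigma/\sqrt t\big).
$$

Since $n\sigma=\tilde O(\sqrt n)$, this is the upper bound in (1).

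### D.2 Lower Bound

It suffices to bound $\mathcal R^*(n)$ from below by each summand of (1), truncated at $\sqrt n$. We use the standard two-point method in the following form.

**Lemma 4.** *Fix a policy, deterministic arm sets and an initial segment of rounds. Let tasks $\theta,\theta'$ have gaps $\Delta_k,\Delta'_k$ and expected regrets $R,R'$ on this segment. Suppose*

$$
\sum_k\min_{a\in\mathcal A_k}\big(\Delta_k(a)+\Delta_k'(a)\big)\ge G>0.
$$

*(a) We have $R+R'\ge\frac G4e^{-\mathrm{KL}}$, where $\mathrm{KL}=\frac12\mathbb E_\theta\sum_k(a_k^\top(\theta-\theta'))^2$.*

*(b) Suppose also that all arms satisfy $(a^\top(\theta-\theta'))^2\le C(\Delta_k(a)/G+u_k)$, where $u_k\ge0$ and $\sum_ku_k\le1$. Then $R+R'\ge\frac G4e^{-C}$.*

**Proof.** Let $E=\{\sum_k\Delta_k(a_k)\ge G/2\}$. Then

$$
R+R'\ge\tfrac G2\big(\Pr\nolimits_\theta(E)+\Pr\nolimits_{\theta'}(E^c)\big).
$$

By the chain rule, $\mathrm{KL}$ is the divergence between the two laws of the history. The Bretagnolle–Huber inequality bounds the sum of the two probabilities from below by $\frac12e^{-\mathrm{KL}}$ (Lattimore and Szepesvári, 2020, Theorem 14.2). This proves (a). In (b), either $R\ge G$ or $\mathrm{KL}\le C$. ∎

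*Common setup.* Let $e_0,\dots,e_{d-1}$ be an orthonormal basis. Unless stated otherwise,

$$
\theta^*=e_0+\sum_{i=1}^pz_ie_i,\qquad z\text{ uniform on }[0,1]^p .
$$

An affine function of $z$ then specifies an arm. Each arm set also contains the $d$ *probes* $-2e_0$ and $e_i-2e_0$ for $i\ge1$. The probes have means at most $-1$. Some other arm will always have a nonnegative mean, so their gaps are at least $1$.

All arms below have norm at most $3$. Dividing the arms by $3$ and multiplying the tasks by $3$ preserves the rewards. After this rescaling, Assumptions 1 and 2 hold with the stated $V,D,\kappa$. For a fixed $\rho$, the training data are independent of the test task and act only as a random seed.

**The terms $(Kn)^{2/5}$ and $n^{2/5}$.** First let $p\ge2$. Set

$$
J=\min\{K-d-1,\lfloor n^{1/4}\rfloor\},\qquad
\varepsilon=(Jn)^{-1/5},\qquad \eta=\varepsilon/4 .
$$

Then $J\varepsilon\le1$. Define the prices $c_{l,k}=(l-k/n)/J$ for $1\le l\le J$. Each falls by $\varepsilon^5$ per round. Besides the probes, round $k$ offers arms $i=0,\dots,J$ with means

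$$
z_2+\varepsilon\sum_{l=1}^i(z_1-c_{l,k}).
$$

Consider any $z$ with $z_2\ge1/4$ and $z_1\in[(j-\frac34)/J,\ (j-\frac12)/J]$ for some $1\le j\le J$. Pair it with the point $z'$ given by

$$
z_1'=z_1+\eta,\qquad z_2'=z_2-(j-1)\varepsilon\eta,
$$

with the other coordinates unchanged. Passing from $z$ to $z'$ changes the mean of arm $j-1+m$ by $m\varepsilon\eta$. We apply Lemma 4 to the initial rounds in which $c_{j,k}\ge z_1$. In these rounds, arm $j-1$ is optimal under $z$.

Suppose $c_{j,k}\in[z_1+\eta/4,\ z_1+3\eta/4]$. Then arms $i\ge j$ have gap at least $\varepsilon\eta/4$ under $z$, and arms $i<j$ have gap at least $\varepsilon\eta/4$ under $z'$. There are at least $\varepsilon^{-4}/8-1\ge\varepsilon^{-4}/16$ such rounds. We may therefore take $G=\varepsilon^{-2}/256$.

We now check the condition of Lemma 4(b), using $\varepsilon^2\le1/G$.

- The mean of a probe changes by at most $\eta$, and $\eta^2\le\varepsilon^2\Delta_k$.
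- For $m=0$, the mean does not change.
- For $m\ge2$, the gap is at least $\frac\varepsilon J\sum_{l=1}^{m-1}(l-\frac12)$. For $m\le-1$, it is at least $\frac\varepsilon J\sum_{l=1}^{|m|}(l-\frac34)$. Both are at least $\varepsilon m^2/(8J)\ge\varepsilon^2m^2/8$. Hence $(m\varepsilon\eta)^2\le\varepsilon^2\Delta_k$.
- For $m=1$ and $c_{j,k}\ge z_1+\eta$, the gap is at least $\varepsilon\eta$. Hence $(\varepsilon\eta)^2\le\varepsilon^2\Delta_k$.
- For $m=1$, at most $\varepsilon^{-4}/4+1$ rounds remain. Take $u_k=(\varepsilon\eta)^2=\varepsilon^4/16$ in these rounds and $u_k=0$ in all others. Then $\sum_ku_k\le1$.

Thus $R+R'\ge c\varepsilon^{-2}$ for every pair. The admissible points $z$ have volume $3/16$. The map $z\mapsto z'$ is injective, preserves volume and stays in the cube. Integrating gives

$$
\mathcal R(n)\ge c(Jn)^{2/5}\ge c'\min\{(Kn)^{2/5},\sqrt n\}.
$$

For $p=1$, take $J=1$ and omit $z_2$. Then $j=1$, so no shift of $z_2$ is needed. The same argument gives $cn^{2/5}$.

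**The term $n^{1/3}$.** Set $\varepsilon=n^{-1/3}$ and $\eta=n^{-1/6}$. Offer the probes and two arms with means $0$ and $\varepsilon(z_1-c_k)$, where the $c_k$ are i.i.d. uniform on $[0,1]$. Pair each $z_1\le1/2$ with $z_1+\eta$.

The number of prices in $[z_1+\eta/4,\ z_1+3\eta/4]$ is binomial with mean $n\eta/2$. With probability at least $1/2$, it is at least $n\eta/4$. Conditional on such prices, we may take

$$
G=n\varepsilon\eta^2/16=n^{1/3}/16 .
$$

The squared change in mean is at most $\varepsilon^2\eta^2=1/n$ for the two arms, and at most $\eta^2\le\Delta_k/G$ for the probes. Lemma 4(b) and integration give $\mathcal R(n)\ge cn^{1/3}$.

**The terms $n\sqrt v$ and $\sqrt{n/(t+1)}$.** Now let $\theta^*=se_0+\sum_iz_ie_i$ with $s=\pm\delta$. Use the fixed arm set $\{e_0,-e_0,-e_1,\dots,-e_{d-1}\}$, which is spanning without probes. For each $z$, the gaps of any arm under the two signs sum to at least $2\delta$. Each observation contributes at most $2\delta^2$ to the divergence.

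For the first term, draw the sign uniformly and independently in every task, with $\delta=\min\{\sqrt v,n^{-1/2}\}$. Then $\mathrm{Var}_\rho\le v$, and Lemma 4(a) gives $\mathcal R(n)\ge cn\delta$. This instance and the next already have unit-norm arms, so we do not rescale them.

For the second term, let all tasks share the same sign, with $\delta=(n(t+1))^{-1/2}$. This defines two distributions, each with $\mathrm{Var}_\rho=0$. Conditional on the vectors $z$ of all tasks, the divergence between their complete histories is at most $2$. The proof of Lemma 4(a) then shows that one of them has transfer regret at least $cn\delta$. ∎

## E Proof of Proposition 1

**(a)** Here $w=0$ and $W=0$. Run interval elimination with $N=0$, and work on the event of Lemma 2(a), whose complement costs at most $2V$. A round with $0\notin I_k$ has zero regret, since the best arm depends only on the sign of $z$.

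If $0\in I_k$, then every arm has been plausible in every round so far, so $B_k\ge\kappa^2k$. The gap in round $k$ is therefore at most

$$
2|z|\,\mathbf 1\{|z|\le2\beta/(\kappa\sqrt k)\}.
$$

Its expectation is at most $C\beta^2/k$. Summing over $k$ gives $O(\log^2n)$.

The remaining parts use the common setup of Section D.2.

**(b)** Offer the probes and the tangent lines of $f(y)=y^m/m$ at all $y\in[0,1]$. Since $f'$ is increasing and $(m-1)$-Lipschitz, the tangent at $y$ has gap

$$
\Delta\ge\frac{(f'(y)-f'(z))^2}{2(m-1)}.
$$

Set $\delta=n^{-1/(3m-2)}$ and $\eta=\delta^{m/2}$. Pair each $z\in[\delta,2\delta]$ with $z+\eta$. The two gaps of any arm sum to at least

$$
f(z)+f(z+\eta)-2f(z+\eta/2)\ge\delta^{m-2}\eta^2/4 .
$$

We may thus take $G=\delta^{-m}/4=\eta^{-2}/4$. The squared change in the mean of a tangent is

$$
\eta^2f'(y)^2\le2\eta^2f'(z)^2+4(m-1)\eta^2\Delta\le\frac{2^{2m-1}}n+\frac{(m-1)\Delta}G .
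$$

For a probe it is at most $\eta^2\le\Delta/G$. Lemma 4(b) and integration over $[\delta,2\delta]$ give regret $\Omega_m(\delta^{1-m})$, as claimed.

**(c)** Offer the probes and two arms with means $0$ and $n^{-1/2}(z-\frac12)$. Pair the tasks $\frac12\pm s$ for $s\in[\frac1{4\sqrt L},\frac1{2\sqrt L}]$. We may take $G=s\sqrt n$, and $\mathrm{KL}\le2s^2(L+1)\le1$. Lemma 4(a) and integration over $s$ give $\Omega(\sqrt n/L)$.

**(d)** Without the spanning condition, remove the probes from (c) and take $L=1$.

Without the density bound, let $z=\frac12\pm n^{-1/2}$ with equal probabilities. Offer the probes and arms with means $0$ and $z-\frac12$. Lemma 4(a) applies with $G=\sqrt n$ and $\mathrm{KL}\le2$.

For adaptive arm sets, offer only $e_1$ and the arms $e_1+e_i$, $i\ne1$, during the first $n_0=\lfloor n/2\rfloor$ rounds. After subtracting known intercepts, the rewards are i.i.d. $\mathcal N(z,1)$. Let $\bar z$ be their average. The posterior of $z$ is $\mathcal N(\bar z,1/n_0)$ restricted to $[0,1]$.

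With probability bounded away from zero, $\bar z\in[\frac14,\frac34]$. In that case, offer the probes and arms with means $0$ and $z-\bar z$ for the remaining rounds. Otherwise keep the previous arm set. For $s\in[n^{-1/2},2n^{-1/2}]$, the points $\bar z\pm s$ have equal posterior density, and their total posterior mass is bounded away from zero. Lemma 4(a), applied to the remaining rounds with $G=\sqrt n/2$ and $\mathrm{KL}\le8$, gives $\Omega(\sqrt n)$. ∎
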